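# Generative Complexity of Continuous-time Renewal and Hidden Semi-Markov Processes with Unimodal Dwell Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical complexity of a continuous-time renewal process is a differential entropy, so it does not say how much memory is needed to produce the process. We determine that memory, the least state entropy of any hidden Markov generator, up to an additive logarithmic term for every unimodal interevent density with finite mean. It equals the entropy of the time since the last event, measured in the ticks of an explicit local clock. The lower bound holds for all simple stationary point processes of finite rate. For bounded unimodal densities with a mild moment condition and a tail exponent, the memory needed at accuracy $\varepsilon$ is $(D+o(1))\log\log(1/\varepsilon)$, with $D$ explicit. We also prove an entropic form of the Aldous–Shepp clock bound. The formula extends, up to the entropy of the discrete states, to finite synchronizing unifilar hidden semi-Markov models with unimodal dwell times.

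## I. Introduction

Two questions remain once the causal states of a continuous-time process are known:

- How much memory does it take to *generate* the process?
- What does its statistical complexity say about that memory?

Marzen and Crutchfield [1,2] showed that the causal state of a generic renewal process is its age $A$, the time since the last event. The $\epsilon$-machine is a conveyor belt that carries this age forward. Its Shannon entropy diverges as time bins shrink [3], so they defined the statistical complexity $C_\mu$ as the differential entropy of $A$. Elliott and Gu [4] objected that this depends on the unit of time and no longer counts stored information. They kept the infinite value and gave examples in which quantum models have finite memory.

A generator, however, need not be a predictor. Löhr and Ay [5] showed that a hidden Markov model can use less memory than the $\epsilon$-machine. The infimum is the *generative complexity* $C_g$. Finding it is a nonconvex problem over all model topologies, and it takes real work even for binary Markov chains [6]. Reference [4] explicitly set such generators aside.

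Our main result is that $C_\mu$ gives the generative memory once the process supplies its own unit of time. Let $\rho$ be the density of $A$, and let $T$ be the length of the present interevent interval. We define an explicit clock rate $r(A,T)$ and prove, for every unimodal interevent density with finite mean:

$$
C_g=\Gamma+O\big(\log(2+\Gamma)\big),\qquad
\Gamma=\mathbb E\log\frac{r(A,T)}{\rho(A)} .
\tag{1}
$$

The implied constant is universal, and the two sides are infinite together. When $C_\mu$ is finite, $\Gamma=C_\mu+\mathbb E\log r(A,T)$.

The closest earlier results concern existence and numbers of states. Kingman [7] characterized the transition functions of countable-state chains through lower semicontinuity and exponential lower bounds. O'Cinneide [8] characterized finite-state passage times. Aldous and Shepp [9] proved that an $n$-state passage time has squared coefficient of variation at least $1/n$. Slim [10] recently bounded the number of states needed to forbid one interevent time in discrete time.

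For entropy, Li and El Gamal [11] solved a static analogue up to a constant: rendering two variables with a log-concave joint density conditionally independent. The dynamic problem is different. For uniform intervals, the age and the waiting time have a log-concave joint density, and so a finite static cost. Yet we find $C_g=\infty$.

Section II fixes notation and Sec. III defines the clock rate. Section IV proves the lower bound in Eq. (1) by finding an Erlang clock inside every hidden Markov model. Section V attains the bound with stochastic conveyor belts. Sections VI and VII treat finite accuracy and hidden semi-Markov models.

## II. Background and Notation

Logarithms are natural. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### A. Causal architecture

Point processes are stationary, simple, almost surely nonempty, and of finite rate $\mu$. Let $\Phi(t)$ be the probability that a typical interevent interval exceeds $t$. Write $\phi$ for the interevent density when there is one.

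The present splits its interval into the age $A$ and the waiting time $B$, with $T=A+B$. We use the standard Palm formulae, which do not require independent intervals. Given the present interval and any jointly stationary path on it, the present is uniformly located in the interval. The density of $T$ is $\mu t\phi(t)$. Both $A$ and $B$ have density $\rho=\mu\Phi$, and:

$$
s\rho(s)=\mathbb E[s/T;\,T>s]\le 1,\qquad
\Pr(T\le s)=\Pr(B\le s)-s\rho(s).
\tag{2}
$$

As in the generic case of Ref. [1], we put $C_\mu=-\int\rho\log\rho$.

A density is *unimodal* with mode $t_0\ge0$ if it is nondecreasing on $(0,t_0)$ and nonincreasing on $(t_0,\infty)$. It may be discontinuous or unbounded.

### B. Generative architecture

**Definition 1.** A *generator* of a point process is a countable-valued process $S_t$, jointly stationary with it, that shields past from future. That is, given $S_t$, the states and events after $t$ are independent of those up to $t$. Its memory is $H=\mathrm H[S_0]$. The generative complexity $C_g$ is the infimum of $H$, and is infinite if there is no generator.

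Transition rates need not be bounded. A useful special case is a stationary hidden Markov model (HMM), with symbols $0$ and $1$ on its edges, stepped at the ticks of an independent Poisson clock. Each $1$ is an event. We call this a *bounded-rate generator*. Its time reversal is again one, and its $T$ has no atoms.

## III. The Clock Rate of a Renewal Process

A chain that steps at rate $r$ for a time $s$ makes a relative timing error $d$ with probability roughly $e^{-crsd^2}$. If the process allows that error only with probability $e^{-u}$, we expect to need $r\gtrsim u/(sd^2)$. The following definition takes the most demanding of these requirements.

**Definition 2.** Fix $t_0\ge0$, taken to be a mode when $\phi$ is unimodal. Put:

$$
w(t)=\min(t,|t-t_0|),\qquad \delta(t)=\frac{w(t)}t,\qquad d(s,t)=\max\big(\delta(s),\delta(t)\big).
$$

The *tail depth* and the *clock rate* are:

$$
u(s)=\begin{cases}1-\log\Pr(T\le s), & s<t_0,\\ 1-\log\big(s\rho(s)\big), & s\ge t_0,\end{cases}
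\qquad
r(a,t)=\sup_{s>a}\frac{u(s)}{s\,d(s,t)^2}.
$$

The quantity $\Gamma$ is defined by Eq. (1).

Since $u\ge1$, we have $r(a,t)\ge1/a\ge\rho(a)$. Thus $\Gamma\in[0,\infty]$, and it does not depend on the unit of time. The rate $r(a,t)$ is nonincreasing in $a$.

If $\delta(t)<1/3$, then $t_0<4t/3$. This gives a fact that we use twice:

$$
s\ge2t\quad\Longrightarrow\quad d(s,t)\ge1/3 .
\tag{3}
$$

It helps to separate the cost of storing an interval's scale from the cost of timing it. Define:

$$
K=\lfloor\log T\rfloor,\qquad G(t)=\int_0^1\log\big(t\,r(vt,t)\big)\,dv .
$$

Taking $s=t$ in Definition 2 shows that the integrand is at least $2\log(1/\delta(t))\ge0$.

**Lemma 1.** *We have $\Gamma=\mathrm H[K]+\mathbb E\,G(T)+O(1)$. Moreover, every generator satisfies $\mathrm H[K]+\mathrm H[S_0|K]\le H+C$.*

**Proof.** Split $\Gamma$ into two terms with nonnegative integrands:

$$
\Gamma=\mathbb E\log\frac1{A\rho(A)}+\mathbb E\log\big(A\,r(A,T)\big).
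\tag{4}
$$

The second term is $\mathbb E\,G(T)-1$.

Let $K_A=\lfloor\log A\rfloor$ and $K_B=\lfloor\log B\rfloor$. The first term is the differential entropy of $\log A$, so it is at most $\mathrm H[K_A]$. Since $\rho$ is nonincreasing, $a\rho(a)\le C\Pr(K_A=k-1)$ whenever $\lfloor\log a\rfloor=k$. By Gibbs' inequality, the first term is therefore at least $\mathrm H[K_A]-C$.

The differences between $K$, $K_A$, and $K_B$ are integers with bounded mean absolute value, and so have bounded entropy. This proves the first claim.

Given $S_0$, the variables $A$ and $B$ are independent. Hence:

$$
\mathrm H[K_A|S_0]=\mathrm H[K_A|S_0,K_B]\le\mathrm H[K_A-K_B]\le C .
$$

So $\mathrm H[K|S_0]\le C$, which gives the second claim. ∎

## IV. Erlang Clocks inside Hidden Markov Models

An entropy bound does not limit the number of states. It says only that much of the time is spent in some small set $U$. Outside $U$ the model is arbitrary, and it may enter and leave $U$ arbitrarily often. We show that such a set still forces timing noise.

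### A. Extracting the clock

A *terminating chain* is a countable-state continuous-time Markov chain with bounded rates and almost surely finite lifetime. By a *subordinator* we mean a nonnegative drift plus a compound Poisson process with positive jumps. The next proof uses chronological loop erasure [12].

**Lemma 2.** *Let a terminating chain have lifetime $T$ and spend time $\Lambda$ outside a set $U$ of at most $m$ states, where $m\ge1$. On an enlarged probability space:*

$$
T=Y+\Sigma(R),\qquad 0\le Y\le\Lambda .
\tag{5}
$$

*Here $Y$ is a function of a random variable $\xi$, the process $\Sigma$ is a subordinator given $\xi$, and $R\sim\mathrm{Gamma}(m,1)$ is independent of $(\xi,\Sigma)$. Each jump of $\Sigma$ on $[0,R]$ is the duration of an excursion of the path from some state back to itself.*

**Proof.** Let $i_1$ be the first state of $U$ visited. Cut the path at its first entrance to $i_1$ and at its last exit from $i_1$.

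Index departures from $i_1$ by the time spent in $i_1$. Those that return and those that never return form independent Poisson streams. Rescale this time so that the second stream has rate one. The piece between the cuts then lasts $\sigma_1(E_1)$, where $E_1$ is standard exponential and $\sigma_1$ is an independent subordinator. Its drift records time in $i_1$ and its jumps record the returning excursions.

Given $i_1$, the path after the last exit is independent of everything earlier. It is the chain conditioned to avoid $i_1$. This is again a terminating chain, possibly of zero lifetime, so we can repeat the construction on it.

After $l\le m$ rounds, no further state of $U$ is visited. Then $T=Y+\sum_{j\le l}\sigma_j(E_j)$, where $Y$ is the total duration of the connecting stretches. These lie outside $U$. Given $Y$ and $(i_1,\dots,i_l)$, all the $E_j$ and $\sigma_j$ are independent, and the $E_j$ are standard exponentials.

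For $l<j\le m$, add independent standard exponentials $E_j$ and set $\sigma_j=0$. The sum $R=\sum_{j\le m}E_j$ is independent of the proportions $E_j/R$. Let $\xi$ consist of $Y$, the list of states, and these proportions. Finally, set $\Sigma(x)=\sum_j\sigma_j(xE_j/R)$. ∎

Now take a bounded-rate generator and a set $U$ of $n$ states. Let $\Lambda$ be the time the present interval spends outside $U$. Given $S_0$, run the reversed chain back to the last event, and then run the forward chain from $S_0$ to the next event. This concatenation is a terminating chain on two copies of the state space. So Eq. (5) holds *under the stationary law*, with $m=2n$ and with $S_0$ included in $\xi$.

### B. Peaks cannot be narrow

**Lemma 3.** *For a bounded-rate generator, a set $U$ of $n$ states, $h>0$, and $0<\eta\le L$, let:*

$$
p=\Pr\big(|T-t_0|\le h,\ T\le L,\ T-\Lambda\ge\eta\big).
$$

*Then $h\sqrt n\ge c\,p^8\eta^3/L^2$.*

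**Proof.** We first make all loops short. Fix an integer $M\ge1$. Augment the concatenated chain with a counter for an independent Poisson clock of rate $M/L$. Except with probability $C/M$, the window $[0,L]$ contains at most $M^2$ ticks and no tick-free stretch longer than $\ell=L/\sqrt M$.

Apply Lemma 2, with $m=4nM^2$, to the augmented states that lie over $U$ and have counter at most $M^2$. An excursion that returns to the same augmented state contains no tick. So on the event defining $p$, outside the exceptional set, $\Sigma(R)\ge\eta$ and all its jumps are at most $\ell$.

Condition on $\xi$. Call a jump *large* if it exceeds $2h$, and let $\kappa$ be the rate of large jumps. Let $\Sigma_1$ be the rest of $\Sigma$, with mean speed $b$. Write $W=\{|T-t_0|\le h\}$. One of two cases must occur.

*Case 1: $\Sigma_1(R)\ge\eta/2$.* This has probability at most $2mb/\eta$. Once $Y+\Sigma$ enters the window around $t_0$, it leaves by the time $\Sigma_1$ has advanced more than $2h$. By Wald's identity, this takes mean time at most $4h/b$. The density of $R$ is at most $C/\sqrt m$, so $\Pr(W|\xi)\le Ch/(b\sqrt m)$. The smaller of the two bounds is at most $C(h\sqrt m/\eta)^{1/2}$.

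*Case 2: there are at least $\eta/(2\ell)$ large jumps.* This has probability at most $2\kappa m\ell/\eta$. Given $R$, $\Sigma_1$, and the sequence of large jump sizes, at most one value of the number of large jumps produces $W$. That number is Poisson with mean $\kappa R$. So $\Pr(W|\xi)\le \mathbb E(\kappa R)^{-1/2}\le C(\kappa m)^{-1/2}$. The smaller of the two bounds is at most $C(\ell/\eta)^{1/3}$.

Altogether:

$$
p\le \frac CM+C\Big(\frac{hM\sqrt n}{\eta}\Big)^{1/2}+C\Big(\frac L\eta\Big)^{1/3}M^{-1/6}.
$$

For $p>0$, choose $M$ to be a large constant times $(L/\eta)^2p^{-6}$. The middle term must then be at least $p/2$, which gives the claim. ∎

### C. Tails cannot be thin

Let $1/\gamma\ge100$ be an integer. Sort interval lengths into *classes* by the pair:

$$
\chi(t)=\big(\lfloor\gamma^{-1}\log t\rfloor,\ \beta\big),\qquad \beta=\lfloor\log(1/\delta(t))\rfloor .
$$

**Lemma 4.** *For a bounded-rate generator, fix a class $\mathcal T$, a set $U$ of $n$ states, and $v\in(0,1)$. Suppose that:*

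$$
\Pr\big(T\in\mathcal T,\ \Lambda\le(1-3\gamma)vT\big)\ge p>0 .
$$

*Put $\lambda=1+\beta+\log(1/(\gamma vp))$. Then every $t\in\mathcal T$ satisfies:*

$$
t\,r(vt,t)\le C(\gamma v)^{-4}\big(n+\lambda e^{2\beta}\big).
$$

**Proof.** Fix $s>vt$ and write $d=d(s,t)\ge e^{-\beta-1}$. It suffices to show:

$$
u(s)\le C(\gamma v)^{-3}\max(1,s/t)\,(nd^2+\lambda).
\tag{6}
$$

Use Eq. (5) with $m=2n$. Let $z=C(\sqrt{m\lambda}+\lambda)$, and define:

$$
F=\big\{T\in\mathcal T,\ Y\le(1-3\gamma)vT,\ |R-m|\le z\big\}.
$$

The gamma tail bound gives $\Pr(F)\ge p/2$. On $F$ we have:

$$
\gamma t\le\Sigma(R)\le T\le2t,\qquad Y\le(1-\gamma)s,\qquad |s-T|\le7d\max(s,t).
\tag{7}
$$

For the last inequality, use $|s-T|\le s\delta(s)+T\delta(T)$ if both values of $\delta$ are below one. Otherwise use $d\ge1/e$.

Now rescale the Erlang clock, setting $T_\theta=Y+\Sigma(\theta R)$. The density $g$ of $R$ satisfies $\theta g(\theta x)=\theta^me^{-(\theta-1)x}g(x)$. So, for every Borel set $E$:

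$$
\Pr(T\in E)\ge e^{-m(\theta-1-\log\theta)-|\theta-1|z}\,\Pr(F,\ T_\theta\in E).
\tag{8}
$$

*Right tail, $s\ge t_0$.* Choose $\alpha$, an integer or the reciprocal of one, between $7d\max(s,t)/(\gamma t)$ and twice that number. Take $\theta=1+\alpha$.

Condition on $(\xi,R)$, and let $f$ be the conditional probability of $F$. Then $\Sigma(R)\in[\gamma t,2t]$ with probability at least $f$. The increment $\Sigma(\theta R)-\Sigma(R)$ is conditionally independent of $F$. It lies in $[\alpha\gamma t,\,2t\max(1,\alpha)]$ with probability at least:

- $f^\alpha$ if $\alpha$ is an integer, by independence of increments;
- $\alpha f$ otherwise, by a union bound over the $1/\alpha$ equal parts of $[0,R]$.

When this and $F$ both occur, Eq. (7) gives $s\le T_\theta\le Cs/(\gamma v)$. By Jensen's inequality, they both occur with probability at least $\min(1,\alpha)(p/2)^{1+\max(1,\alpha)}$. Note also that $\log(1/\alpha)\le\lambda$. Equations (2) and (8) now give:

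$$
u(s)\le C\big(m\min(\alpha,\alpha^2)+\lambda\max(1,\alpha)\big).
$$

For $s\le2t$, bound the minimum by $\alpha^2$. For $s>2t$, bound it by $\alpha$ and use Eq. (3). Either way Eq. (6) follows.

*Left tail, $s<t_0$.* If $s\ge2t$, then $\Pr(T\le s)\ge p$ and we are done. Otherwise $T-s\le14dt$ on $F$. Given $(\xi,R,\Sigma(R))$, the increments of $\Sigma$ over $j$ equal parts of $[0,R]$ are exchangeable.

Suppose $d\le\gamma/56$. Choose $\alpha=1/j\in[14d/\gamma,28d/\gamma]$ and $\theta=1-\alpha$. With conditional probability at least $1/j$, the last increment is at least $\Sigma(R)/j\ge14dt$. Then $T_\theta\le s$. Equation (8) gives $u(s)\le C(m\alpha^2+\lambda)$.

Suppose instead $d>\gamma/56$. Choose $j=\lceil2/(\gamma v)\rceil$ and $\theta=1/j$. With conditional probability at least $1/j$, the first increment is at most $\Sigma(R)/j\le\gamma s$. Again $T_\theta\le s$. Equation (8) gives $u(s)\le C(m\log j+\lambda)$.

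Both bounds imply Eq. (6). ∎

### D. The lower bound

**Theorem 1.** *For every point process as in Sec. II and every $t_0\ge0$, each generator satisfies:*

$$
\Gamma\le H+C\log(2+H).
\tag{9}
$$

*The same holds with $H=\liminf H_k$ for stationary discrete-time binary HMMs with state entropies $H_k$ and time steps $\Delta t_k\to0$, provided their waiting times to the next $1$ are finite and converge in law to $B$.*

**Proof.** *Bounded-rate generators.* Assume $H<\infty$ and take $1/\gamma=\lceil100(2+H)\rceil$. Fix a class of probability $q>0$. Rank the states by decreasing conditional probability given that class.

Let $N(v)$ be the least $n$ such that the present interval spends at most a fraction $v$ of its time outside the top $n$ states. Then $\int_0^1\log N(v)\,dv$ is the time average of the logarithm of the rank. The present is uniformly located, and a state's rank is at most the reciprocal of its probability. So $e(v)=\mathbb E[\log N(v)\,|\,\chi]$ integrates to at most the entropy of $S_0$ given the class.

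Put:

$$
n(v)=\Big\lceil\exp\frac{e((1-3\gamma)v)}{1-\gamma}\Big\rceil .
$$

The class determines $K$, and $\gamma H\le1$. Averaging over classes therefore gives:

$$
\mathbb E\int_0^1\log n(v)\,dv\le\mathrm H[S_0|K]+C .
\tag{10}
$$

By Markov's inequality, the top $n(v)$ states satisfy the hypothesis of Lemma 4 with $p=\gamma q$.

If $\beta\ge1$, Lemma 3 also applies, with $h=2te^{-\beta}$, $\eta=\gamma t$, and $L=2t$ for any $t$ in the class. It gives $e^{2\beta}\le Cn(v)(\gamma q)^{-C}$.

Such classes lie within a constant factor of $t_0$, so there are at most $C/\gamma$ of them for each $\beta$. On them put $\zeta=\log^+\big(\gamma(1+\beta)^{-2}/q\big)$, and put $\zeta=0$ when $\beta=0$. Since $\log^+x\le x$, we have $\mathbb E\zeta\le C$. For every class:

$$
2\beta\le\log n(v)+C\big(\log(1/\gamma)+\log(1+\beta)+\zeta\big).
\tag{11}
$$

Equations (10) and (11) imply $\mathbb E\beta\le C(2+H)$. With Lemma 1, this yields:

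$$
\mathbb E\log(1/q)\le\mathrm H[K]+\log(1/\gamma)+\mathrm H[\beta]\le C(2+H).
$$

Insert Eq. (11) into Lemma 4, take logarithms, and average over $v$ and $T$. Jensen's inequality bounds the averages of $\log\lambda$ and $\log(1+\beta)$. We obtain:

$$
\mathbb E\,G(T)\le\mathrm H[S_0|K]+C\log(2+H).
$$

Lemma 1 now gives Eq. (9).

*Limits.* Step the $k$th HMM on a Poisson clock of rate $1/\Delta t_k$. Its state entropy is unchanged. A waiting time $x$ is replaced by one with mean $x$ and variance $x\Delta t_k$, so the waiting times still converge in law to $B$.

Their densities $\rho_k$ are monotone, and hence converge to $\rho$ at its continuity points. By Eq. (2), $u_k\to u$ at those points and $(A_k,T_k)\to(A,T)$ in law. Since $u$ is right-continuous, the supremum defining $r$ can be restricted to those points. Therefore $\liminf r_k(a_k,t_k)\ge r(a,t)$ whenever $(a_k,t_k)\to(a,t)$.

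Skorokhod's representation and Fatou's lemma, applied to the two terms in Eq. (4), give $\Gamma\le\liminf\Gamma_k$. This proves the second statement.

*General generators.* Sample the state every $\Delta t$, and emit a $1$ whenever an event has occurred since the previous sample. This is an HMM with entropy $H$ and waiting time $\Delta t\lceil B/\Delta t\rceil$. Let $\Delta t\to0$. ∎

If only the variance matters, there is a bound with no error term. It replaces the number of states in Aldous and Shepp's theorem [9] by $e^H$.

**Theorem 2.** *Let a generator have stationary state distribution $\pi$, and let a typical interevent interval have variance $\varsigma^2$. Then:*

$$
\mu^2\varsigma^2\ge\sum_i\pi_i^2\ge e^{-H}.
$$

*In particular, the Erlang renewal process of order $k$ has $C_g=\log k$.*

**Proof.** First take a bounded-rate generator, and let $m_i=\mathbb E[B|S_0=i]$. By the Markov property at first entrance, a typical interval spends mean time at most $m_i$ in $\{j:m_j\le m_i\}$. So this set has stationary probability at most $\mu m_i$. Hence:

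$$
1+\mu^2\varsigma^2=2\mu\,\mathbb EB\ge2\sum_{i,j:\,m_j\le m_i}\pi_i\pi_j\ge1+\sum_i\pi_i^2 .
$$

For a general generator, sample and re-clock it as above. The new rate is at most $\mu$ and the new mean waiting time is at most $\mathbb EB+\Delta t$, so the inequality passes to the limit.

The second inequality is Jensen's. A ring of $k$ states with equal rates attains both. ∎

## V. Stochastic Conveyor Belts

We replace the deterministic belt of Ref. [1] by many belts that advance in random steps. Each produces a bump that fits under $\phi$. Repeated subtraction of such bumps then exhausts $\phi$ exactly. Exhausting a density from below is an idea found in Refs. [7,11]. The task here is to do so with almost no wasted entropy.

Assume throughout this section that $\phi$ is unimodal with mode $t_0$ and that $\Gamma<\infty$. By monotonicity in $a$, the rate $r(a,t)$ is then finite for all $a>0$ and $t\ne t_0$. Define a weighted mass and a weighted variation:

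$$
\|f\|=\mu\int t|f(t)|\,dt,\qquad V(f)=\mu\int_{t\ne t_0} t\,w(t)\,|df(t)| .
$$

Unimodality enters only through two inequalities:

$$
V(\phi)\le2,\qquad \mu s^2\phi(s)\ge e^{-2u(s)}\quad(s\ne t_0).
\tag{12}
$$

For the first, integrate by parts on each side of $t_0$, using $w(t_0)=0$ and $|(tw)'|\le2t$.

For the second, if $s<t_0$ then $\Pr(T\le s)\le\mu s^2\phi(s)/2$. If $s>t_0$, then $\Phi(s+x)\ge\Phi(s)-x\phi(s)$ for $x\ge0$. Hence $1/\mu\ge\int_s^\infty\Phi\ge\Phi(s)^2/(2\phi(s))$.

### A. A single belt

Measure length on each side of $t_0$ by $dt/w(t)$. Since $w$ is $1$-Lipschitz and $w(t)\le t$, both $\log t$ and $\log w$ are $1$-Lipschitz for this length. For $h\le1/100$, tile each side with *blocks* of length $h$. Let $J^*$ be the union of a block $J$ and its two neighbors.

Suppose $s$ and $t$ are at least $h$ apart in this length, or lie on opposite sides of $t_0$. Then $|s-t|\ge\frac h2\max(w(s),w(t))$, and so:

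$$
\frac{|s-t|}{\max(s,t)}\ge\frac h4\,d(s,t).
\tag{13}
$$

Fix a block $J=[x,y)$. Its ordinary length $|J|$ is within a factor $e^h$ of $hw(y)$. With $C_0$ a large universal constant, put:

$$
Q=C_0h^{-4}\Big(1+\log\frac1{\delta(y)}\Big),\qquad
\Delta_i=\frac1{Q\,r(ye^{-(i+2)h},\,y)}\quad(i\ge0).
$$

The $\Delta_i$ are nonincreasing, and $\Delta_0\le y\delta(y)^2/Q$. The *zone* $(ye^{-(i+1)h},ye^{-ih}]$ is longer than $\Delta_i$. Divide it into equal *cells* with lengths in $[\Delta_i/2,\Delta_i]$.

The belt passes through the cells in increasing order. It stays in each for an independent exponential time whose mean is the cell's length. The time $\sigma(b)$ at which it reaches a grid point $b$ has mean $b$ and variance at most $w(y)^2/Q$.

Suppose all cells below $b$ have length at most $\Delta$. Then $\mathbb E e^{\theta(\sigma(b)-b)}\le e^{\theta^2b\Delta}$ for $|\theta|\le1/(2\Delta)$. So the probability that $\sigma(b)$ falls at or beyond $s$, on the side away from $b$, is at most:

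$$
\exp\Big(-\frac{(s-b)^2}{4\Delta\max(s,b)}\Big).
\tag{14}
$$

Let $x'$ be the first grid point in $J$, and define the bump:

$$
b_J(s)=\Pr\big(\sigma(x')\le s<\sigma(y)\big).
$$

The probability of occupying a cell at time $s$ equals the cell's length times the density of its exit time. So $b_J$ is $y-x'$ times the lifetime density of the following chain: run the belt, and stop on leaving a cell of $[x',y]$ chosen in proportion to its length. The decision to stop can be made cell by cell, with no extra memory.

**Lemma 5.** *The bump has three properties.*

1. *$\|b_J\|\ge\|\mathbf 1_J\|/4$ and $V(b_J)\le C\|\mathbf 1_J\|/h$.*
2. *At most a fraction $h$ of $\|b_J\|$ comes from outside $J^*$.*
3. *For almost every $s\notin J^*$, we have $b_J(s)\le h\,\mu x|J|\,\phi(s)$.*

**Proof.** Since $\Delta_0\le|J|/2$, we have $\|b_J\|\ge\mu x|J|/2$. The measure $|db_J|$ is at most the sum of the laws of $\sigma(x')$ and $\sigma(y)$. For $\sigma=\sigma(b)$ with $b\in\{x',y\}$, the variance bound gives:

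$$
\mathbb E[\sigma\,w(\sigma)]\le\mathbb E\big[\sigma\,(w(b)+|\sigma-b|)\big]\le Cy\,w(y).
$$

This proves the first property.

For a grid point $b\in[x',y]$, the Cauchy–Schwarz and Chebyshev inequalities give:

$$
\mathbb E[\sigma(b);\ \sigma(b)\notin J^*]\le \frac{Cb}{h\sqrt Q}\le hb .
$$

This proves the second.

For the third, we show that for $s\notin J^*$:

$$
b_J(s)\le\exp\big(-ch^2Q\,(u(s)+s/y)\big).
\tag{15}
$$

If $s>y$, use Eq. (14) with $b=y$ and $\Delta=\Delta_0$. By Eq. (13), the exponent has size at least $ch^2Q\,s\,d(s,y)^2\,r(ye^{-2h},y)$. By the definition of $r$, this is at least $ch^2Qu(s)$. When $s\ge2y$, it is also at least $ch^2Qs/y$, by Eq. (3). When $s<2y$, we have $s/y\le2u(s)$.

If $s<x$, let $s$ lie in zone $i$. For $i\le1$, take $b=x'$ and $\Delta=\Delta_0$. For $i\ge2$, take $b=ye^{-(i-1)h}\le x$ and $\Delta=\Delta_{i-1}$. In both cases $(b-s)/b\ge ch\,d(s,y)$, and $1/\Delta=Qr(a,y)$ for some $a<s$. Since $b_J(s)\le\Pr(\sigma(b)\le s)$, Eq. (15) again follows from Eq. (14).

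Finally, $s^2/(x|J|)\le C(s/y)^2/(h\delta(y))$. For $C_0$ large, Eq. (15) therefore gives $s^2b_J(s)/(x|J|)\le he^{-2u(s)}$. Now apply Eq. (12). ∎

### B. An exact generator

**Theorem 3.** *Let a renewal process have a unimodal interevent density with finite mean, and let $t_0$ be any mode. Then $C_g$ and $\Gamma$ are both infinite, or both finite with:*

$$
|C_g-\Gamma|\le C\log(2+\Gamma).
$$

**Proof.** Theorem 1 gives the lower bound. For the upper bound, assume $\Gamma<\infty$. Put $\gamma=1/(100(2+\Gamma))$ and $h_j=\gamma2^{-j(j+1)}$ for $j\ge0$.

*Exhausting the density.* Start from $\psi_0=\phi$. In round $j$, use blocks of length $h_j$, and let $f_{j,J}$ be the essential infimum of $\psi_j$ on $J^*$. Define:

$$
f_j=\sum_Jf_{j,J}\mathbf 1_J,\qquad g_j=\frac16\sum_Jf_{j,J}\,b_J,\qquad \psi_{j+1}=\psi_j-g_j .
$$

We claim that $4^{-j}\phi\le\psi_j\le\phi$ almost everywhere. Assume this for $j$. At most three blocks have $s\in J^*$, and each contributes at most $\psi_j(s)$ to $6g_j(s)$. For the other blocks, use $\mu x|J|f_{j,J}\le\Pr(T\in J)$. By Lemma 5, together they contribute at most $h_j\phi(s)$. Thus:

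$$
g_j\le\tfrac12\psi_j+\tfrac16h_j\phi\le\tfrac34\psi_j ,
$$

which proves the claim for $j+1$.

On $J$, the difference $\psi_j-f_j$ is at most the variation of $\psi_j$ on $J^*$. Lemma 5 gives $V(g_i)\le C/h_i$. With Eq. (12), this yields:

$$
\|\psi_j-f_j\|\le Ch_jV(\psi_j)\le Ch_j\Big(1+\sum_{i<j}\frac1{h_i}\Big)\le C4^{-j}.
$$

Lemma 5 also gives $\|g_j\|\ge\|f_j\|/24$. Hence $\|\psi_{j+1}\|\le\frac{23}{24}\|\psi_j\|+C4^{-j}$, and so $\|\psi_j\|\le C(0.96)^j$. Therefore $\phi=\sum_jg_j$ almost everywhere.

After each event, choose the belt $(j,J)$ with probability $\frac16f_{j,J}\int b_J$. Run it, and emit an event when it stops. The intervals are independent and have density exactly $\phi$. The stationary version is a generator whose state is the current belt and cell.

*Entropy of the belt.* The stationary probability of round $j$ is $\|g_j\|\le C(0.96)^j$. So $\mathrm H[j]\le C$ and $\mathbb E\log(1/h_j)\le\log(1/\gamma)+C$.

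Let $G_J=\inf_{J^*}G$. Given the belt, Lemma 5 shows that $T\in J^*$ with probability at least $1-\gamma$. Hence:

$$
\mathbb E\,G_J\le\frac{\mathbb E\,G(T)}{1-\gamma}.
\tag{16}
$$

Put $\beta_J=\lfloor\log(1/\delta(y))\rfloor\le G_J+1$. Its mean is at most $C(2+\Gamma)$, so its entropy is at most $C\log(2+\Gamma)$.

The bound $\mathbb E\sigma(b)^2\le2b^2$ gives $\mathbb E|\log(T/y)|\le C$. So $\lfloor\log y\rfloor$ has entropy at most $\mathrm H[K]+C$. Given $j$, $\lfloor\log y\rfloor$, and $\beta_J$, there are at most $C/h_j$ possible blocks. Altogether:

$$
\mathrm H[j,J]\le\mathrm H[K]+C\log(2+\Gamma).
\tag{17}
$$

*Entropy of the cell.* Given the belt, a cell of length $\Delta$ has probability at most $\Delta/x$. Apply Gibbs' inequality with the weights $\Delta/y$. Writing $h=h_j$, the conditional entropy of the cell is at most:

$$
\frac1x\int_0^y\log\big(2Q\,y\,r(ae^{-2h},y)\big)\,da .
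$$

For $t\in J^*$ we have $|\log(t/y)|\le2h$ and $r(a,y)\le e^{8h}r(a,t)$. A change of variables bounds the last display by $(1+C\gamma)G_J+C\log Q$.

Jensen's inequality gives $\mathbb E\log Q\le C\log(2+\Gamma)$. Adding Eq. (17) and using Eq. (16):

$$
H\le\mathrm H[K]+(1+C\gamma)\,\mathbb E\,G(T)+C\log(2+\Gamma).
$$

Lemma 1 and the choice of $\gamma$ finish the proof. ∎

**Remark.** Equation (1) also holds if continuous-time memory is defined through shrinking time bins, as in Refs. [3,4]. Sampling the generator above gives the upper bound at every bin size. The second part of Theorem 1 gives the lower bound as the bin size tends to zero.

## VI. Memory at Finite Accuracy

Narrow peaks and deep tails compound each other. For example, let $h\le1/2$ and $L\ge2\log(1/h)$, and take:

$$
\phi(t)\propto h^{-1}\mathbf 1_{[1,1+h]}(t)+e^{-L}\min(1,e^{1-t}).
$$

With $t_0=1$, we have $u(1+2h)\ge cL$ and $u(s)\le C(L+s+|\log s|)$. It follows that $\Gamma=\log(L/h^2)+O(1)$. The variance bound of Theorem 2 detects only $2\log(1/h)$.

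A dead time or a bounded support makes $u$ infinite, and so forces $C_g=\infty$. The useful question is then how quickly memory grows with accuracy.

Let $C_g(\varepsilon)$ be the infimum of the memory over generators whose waiting time $B'$ satisfies:

$$
\sup_s|\Pr(B'>s)-\Pr(B>s)|\le\varepsilon .
$$

These generators need not produce renewal processes or unimodal intervals.

**Theorem 4.** *Let $\phi$ be bounded and unimodal, with $\int t\log(1+t)\phi(t)\,dt<\infty$. Let $\tau$ be the left endpoint of its support. Suppose the limit in*

$$
k=\max\Big(1,\ \lim_{t\to\infty}\frac{\log\log(1/\Phi(t))}{\log t}\Big)\in[1,\infty]
$$

*exists, with $k=\infty$ for bounded support. Then, as $\varepsilon\to0$:*

$$
C_g(\varepsilon)=(D+o(1))\log\log\frac1\varepsilon,\qquad D=1-\frac{1-\mu\tau}{k}.
$$

**Proof.** In this proof, constants may depend on $\phi$ and on the fixed auxiliary parameters. Write $L=\log(1/\varepsilon)$, and note that $\Pr(A<\tau)=\mu\tau$.

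*Lower bound.* Use primes for the approximating process, and apply Theorem 1 to it with $t_0=\tau$.

Fix $s<\tau$. Since $\rho'$ is nonincreasing, $\rho'(s)\ge\mu-2\varepsilon/(\tau-s)$. Equation (2) gives $\Pr(T'\le s)\le C\varepsilon$. So $r'(a,t)\ge cL$ for all $a<s$.

If $k>1$, fix $1<k'<k$ and put $s_\varepsilon=L^{1/k'}$. For small $\varepsilon$ we have $\Pr(B>s_\varepsilon)\le\varepsilon$. Therefore:

$$
2s_\varepsilon\,\rho'(2s_\varepsilon)\le2\Pr(B'>s_\varepsilon)\le4\varepsilon .
$$

So $r'(a,t)\ge cL^{1-1/k'}$ for all $a<2s_\varepsilon$.

By Eq. (4), $\Gamma'\ge\mathbb E\log(A'r'(A',T'))$, and the integrand is nonnegative. The distribution function of $A'$ is within $\varepsilon$ of that of $A$. Restrict $A'$ to a compact subset of $(0,\infty)$ and let $\varepsilon\to0$. Then enlarge the compact set, and let $s\uparrow\tau$ and $k'\uparrow k$. The resulting coefficient of $\log L$ is $\mu\tau+(1-\mu\tau)(1-1/k)=D$.

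*Upper bound.* Let $t_0$ be a mode, and take:

$$
\phi_\varepsilon(t)\propto\phi(t)+c\varepsilon\min(1,e^{t_0-t}).
$$

This density is unimodal and, for small $c$, meets the accuracy requirement. Both its $C_\mu$ and its $\mathbb E\log(1/\delta(T))$ are bounded above uniformly in $\varepsilon$. The first bound follows from $C_\mu\le2\,\mathbb E\log(1+A)$, and the second from the boundedness of $\phi$.

For all $s$ we have $u_\varepsilon(s)\le C+L+s+2|\log s|$. Hence, for all $a$:

$$
\delta(t)^2r_\varepsilon(a,t)\le CL(1+a^{-2}).
$$

With Theorem 3, this settles the case $k=\infty$.

For finite $k$, fix $\eta>0$. When $s>\tau+\eta$, we also have $u_\varepsilon(s)\le C+s^{k+\eta}$. Taking the smaller of the two bounds gives:

$$
\delta(t)^2r_\varepsilon(a,t)\le CL^{1-1/(k+\eta)}\qquad(a>\tau+\eta).
$$

Apply Theorem 3, let $\varepsilon\to0$, and then let $\eta\to0$. ∎

Table I collects examples. Its second row follows from Theorem 3. Those densities have finite $C_\mu$, finite $\mathbb E\log(1/\delta(T))$, and $u(s)=O(s+1/s)$.

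| Interevent law | $C_g$ | $D$ |
|---|---|---|
| Erlang of order $k$ | $\log k$ | $0$ |
| Gamma, lognormal, inverse Gaussian | finite | $0$ |
| Poisson with dead time $\tau>0$ | $\infty$ | $\mu\tau$ |
| Pareto, $\nu t^{-\nu-1}$ on $t\ge1$, with $\nu>1$ | $\infty$ | $1-1/\nu$ |
| Weibull of shape $k>1$ | $\infty$ | $1-1/k$ |
| Uniform | $\infty$ | $1$ |

**Table I.** Exact generative complexity, and the coefficient $D$ of $\log\log(1/\varepsilon)$.

The uniform and dead-time processes are the two examples with finite quantum memory in Ref. [4]. Their infinite quantum advantage thus survives comparison with every classical generator. At accuracy $\varepsilon$, though, the classical cost grows only doubly logarithmically.

## VII. Unifilar Hidden Semi-Markov Models

Consider a stationary finite unifilar hidden semi-Markov model as in Ref. [1], with successive symbols distinct. Write $e=(g,x)$ for its hidden state and current symbol. Let $p(e)$ be the fraction of time spent in $e$, and let $\phi_e$ be the dwell density there.

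We call the model *synchronizing* if $e_t$ is almost surely a function of the observed past. Generators are defined as before, with each event labeled by the new symbol.

**Theorem 5.** *Suppose the model is synchronizing and each $\phi_e$ is unimodal with finite mean. Put $\bar\Gamma=\sum_ep(e)\Gamma(\phi_e)$, summing over pairs with $p(e)>0$. Then $C_g$ and $\bar\Gamma$ are both infinite, or:*

$$
\bar\Gamma-C\log(2+\bar\Gamma)\le C_g\le\bar\Gamma+\mathrm H[p]+C\log(2+\bar\Gamma).
$$

**Proof.** For the upper bound, store $e$ and time each dwell with the belts of Theorem 3. Given $e$, the belt state has its renewal stationary law. The chain rule and Jensen's inequality give the bound.

For the lower bound, take any generator $S_t$. The pair $e_t$ is a function of the past, and by unifilarity it is updated from the output alone. So $(S_t,e_t)$ is also a generator.

Sample it every $\Delta t$, and keep only the samples with $e_t=e$. Label each step between kept samples with a $1$ if any event intervened. The result is a stationary HMM with state entropy $H_e=\mathrm H[S_0|e_0=e]$.

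As $\Delta t\to0$, its waiting time converges to the remaining dwell time given $e_0=e$. This has the waiting-time law of the renewal process with density $\phi_e$. So Theorem 1 gives $\Gamma(\phi_e)\le H_e+C\log(2+H_e)$. Average over $e$, using Jensen's inequality and $\sum_ep(e)H_e\le H$. ∎

## VIII. Conclusions

For unimodal renewal processes, the differential entropy of the age does measure memory, once time is counted at the rate $r$. That rate is set by the sharpness of the peak and the depth of the tails. An exact predictor must generically resolve the age perfectly. A generator need only resolve it to one tick, and up to a logarithmic term no arrangement of hidden states does better.

We have not optimized the universal constant, so Eq. (1) is most informative when the memory is large. We do not know whether its logarithmic error can be replaced by a constant.

Multimodal densities remain open. Theorem 1 still applies to them, but it does not detect valleys between peaks. A formula for that case must also account for cycles, which can reuse the same states to produce many peaks.
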